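\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\br}{\mathrm{br}}
\newcommand{\alt}{\mathrm{alt}}
\newcommand{\gE}{\gamma_{\mathrm E}}
\newcommand{\mean}[1]{\langle #1\rangle_Z}

\begin{document}

\title{The Price of an Unknown Target in an Abstract Branch-and-Cut Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the abstract model of branch-and-cut, branching improves the bound by
$\ell$ and $r$ on the two children, and the first $k$ cuts on a path improve
it by $C_k$. Pure branching needs order $e^{\lambda Z}$ nodes to prove a
target $Z$. A smallest tree can put all its cuts at the root, but their number
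depends on $Z$, which a solver rarely knows. We ask what a single tree can
achieve when it has to serve every target.

For every cut schedule, such a tree has no exponential advantage over the
better of pure cutting and pure branching. Finer behavior is decided by the
series $\sum_k e^{-\lambda C_k}$. If it converges, no tree improves on pure
cutting by a constant factor at all large targets. If it diverges, no tree
improves by more than a factor $3$ on cutting once before every branching.
One tree, the same for all schedules, stays within the square of the minimal
size, and the square is tight up to a constant. For harmonically-worsening
cuts $c/k$ with $\theta=c\lambda<1$, the optimal size has order
$e^{\lambda Z}Z^{-\theta}$. We find the sharp constant in logarithmic mean,
and pointwise when $r/\ell$ is irrational. It is attained by adding on average
$2\theta/(1-\theta)$ cuts at every subproblem. Finally, if
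$C_k\sim\gamma\log k$ and $\kappa\log Z$ restarts are allowed, the optimal
exponential rate is exactly
$\min\{1/\gamma,\ \lambda/(1+\gamma\lambda e^{-1/\kappa})\}$.

\smallskip\noindent\textbf{Mathematics Subject Classification:}
90C10, 90C11, 90C57
\end{abstract}

\section{Introduction}

A branch-and-cut (B\&C) solver raises its dual bound in two ways. It splits a
subproblem in two, or it strengthens a relaxation with cutting planes. A cut
added at the root is paid for once and helps everywhere, while a local cut
helps only in its own subtree. The solver must therefore decide how long to
cut at the root, and it must do so before it has seen how large the search
will be.

Existing theory mostly studies the best tree in hindsight. Basu, Conforti,
Di~Summa, and Jiang~\cite{BCDJ} show that this tree can be exponentially
smaller than any proof that only cuts or only branches. Building on the
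branching model of Le~Bodic and Nemhauser~\cite{LN}, Kazachkov, Le~Bodic, and
Sankaranarayanan~\cite{KLS} introduce an abstract B\&C model in which root
cuts suffice to minimize size. Jiang~\cite{Jiang} determines the growth rate
of the minimal size in that model, and Han and Kazachkov~\cite{HK} show that
root cuts remain optimal or approximately optimal under general node times.
All three papers take the bound to be proved as given, and \cite{HK} describes
this viewpoint as post-optimality analysis. For branching alone, Benad\`e and
Hooker~\cite{BH} study the best dual bound that a limited number of nodes can
deliver. The use of local cuts~\cite{BCC,BFH} and of restarts~\cite{AHLV} has
been studied computationally.

We use the model in the form given in~\cite{Jiang}. Fix gains $0<\ell\le r$
and a \emph{cut schedule} $c_1,c_2,\ldots\ge0$, and put
$C_k=c_1+\cdots+c_k$, with $C_0=0$. In a rooted tree, let $d(v)$ be the number
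of children of $v$. We call $v$ a \emph{cut node} if $d(v)=1$ and a
\emph{branch node} if $d(v)=2$. The left and right edges below a branch node
carry the gains $\ell$ and $r$. Let $b(v)$ be the sum of these gains on the
path to $v$, and let $k(v)$ count the cut nodes strictly above $v$. The
\emph{label} of $v$ is
\[
        z(v)=b(v)+C_{k(v)}.
\]
A finite tree \emph{proves} $Z$ if all its leaves have label at least $Z$. Let
$S^*(Z)$ be the least number of nodes in such a tree.

Define $\lambda>0$ by $e^{-\lambda\ell}+e^{-\lambda r}=1$, put
$K=e^{\lambda r}\ge2$, and write $x_+=\max\{x,0\}$. Let $L(z)$ be the least
number of leaves in a tree that proves $z$ without cuts. We use two facts
from~\cite[Theorem~3.1 and Lemma~4.1]{Jiang}:
\begin{equation}\label{eq:known}
        e^{\lambda z_+}\le L(z)\le Ke^{\lambda z_+},
        \qquad
        S^*(Z)=\min_{k\ge0}\{k+2L(Z-C_k)-1\}.
\end{equation}
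Our benchmark is~\cite[Theorem~4.3]{Jiang}. If $C_k/\log k\to\gamma$, then
\begin{equation}\label{eq:offline}
        \frac{\log S^*(Z)}{Z}\to\frac{\lambda}{1+\gamma\lambda}.
\end{equation}
For $0<\gamma<\infty$, this rate is below both the pure branching rate
$\lambda$ and the pure cutting rate $1/\gamma$. The trees that attain it start
with a number of cuts that is exponential in $Z$.

Now suppose that $Z$ is not known. This happens when the optimal value has yet
to be found, or when the solver may be interrupted and asked for its current
bound. Best-bound search always processes an open node of least label, so
nothing it sees before it stops depends on $Z$. A deterministic rule for
choosing between cutting and branching therefore generates one infinite tree.
We call a B\&C tree without leaves an \emph{anytime tree}. To prove $Z$ with
an anytime tree $T$, one must process exactly the nodes of label below $Z$.
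The root and the children of these nodes form a tree $T[Z]$, of size
\begin{equation}\label{eq:size}
        S_T(Z)=1+\sum_{v:\,z(v)<Z}d(v)\in[1,\infty].
\end{equation}
The tree $T$ may depend on $\ell$, $r$, and the whole schedule, and it may
treat different subproblems differently. Only the target is withheld. This
leads to our question:

\begin{center}
\itshape
How much of the advantage of combining cuts with branching survives when the
target is unknown, and where should the cuts then go?
\end{center}

Section~\ref{sec:contributions} describes the answers.
Section~\ref{sec:path} develops the tool behind all our lower bounds.
Section~\ref{sec:general} treats arbitrary schedules,
Section~\ref{sec:harmonic} obtains sharp constants for harmonically-worsening
cuts, and Section~\ref{sec:restarts} adds restarts. Open questions are
collected in Section~\ref{sec:conclusion}.

\section{Contributions}\label{sec:contributions}

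A minimal tree for any one target extends to an anytime tree. The meaningful
comparison is therefore between guarantees that hold at all large targets, and
our optimality statements are of this kind.

First, Theorem~\ref{thm:series} divides all schedules into two classes, with
no regularity assumption. If $\sum_ke^{-\lambda C_k}$ converges, pure cutting
is asymptotically optimal. If it diverges, cutting once before every branching
is optimal within a factor $3$, and this factor is best possible.
Corollary~\ref{cor:rate} shows that the best exponential rate is always that
of a pure method. In this model, the exponential gain from combining the two
methods thus depends entirely on knowing the target.

Second, Theorem~\ref{thm:square} determines the worst-case price of not
knowing it. A single anytime tree has size $O(S^*(Z)^2)$ for every schedule
and every target. For a suitable nonincreasing schedule, no anytime tree has
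size $o(S^*(Z)^2)$.

Third, Theorem~\ref{thm:harmonic} solves the harmonic schedule $c_k=c/k$
of~\cite{KLS} up to the leading constant. When $\theta=c\lambda<1$, it is
optimal to add on average $2\theta/(1-\theta)$ cuts at every subproblem. In
every optimal anytime tree, cut nodes make up a fraction $\theta$ of all nodes
in logarithmic mean. Local cuts are never needed to minimize size for a known
target~\cite{KLS,Jiang}, but here they are necessary, even when $\ell=r$.

Fourth, Theorem~\ref{thm:restarts} gives the exact trade-off between the
number of restarts and the exponential rate. With $o(\log Z)$ restarts the
rate does not improve. With $\kappa\log Z$ restarts one can achieve
\eqref{eq:offline} with $\gamma$ discounted to $\gamma e^{-1/\kappa}$, and
nothing beats the better of this and pure cutting.

\section{A random path through the tree}\label{sec:path}

The equation defining $\lambda$ turns the two gains into probabilities. This
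is the classical device behind the Kraft inequality for codes with unequal
letter costs; see Karp~\cite{Karp}. Draw independent directions, each left
with probability $e^{-\lambda\ell}$ and right with probability
$e^{-\lambda r}$. Let $W_t$ be the total gain of the first $t$ directions, and
let
\[
        \mu=\E W_1=\ell e^{-\lambda\ell}+re^{-\lambda r}.
\]
In an anytime tree $T$, let $v_0$ be the root. Let $v_t$ be the only child of
$v_{t-1}$ if that node is a cut node, and its child in the $t$th direction
otherwise. Then $k(v_t)\le t$ and $b(v_t)\le W_t$. The path visits a node $v$
with probability $e^{-\lambda b(v)}$, so every $f\ge0$ satisfies
\begin{equation}\label{eq:path}
        \sum_ve^{-\lambda b(v)}f(v)=\E\sum_{t\ge0}f(v_t).
\end{equation}

We apply this identity to an average of $S_T$ over many targets. For
$0\le X\le Y\le\infty$ with $X$ finite, define
\begin{equation}\label{eq:I}
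\begin{split}
        I_T(X,Y)&=\lambda\int_0^\infty e^{-\lambda x}
                  S_T(\min\{X+x,Y\})\,dx\\
                &=1+\sum_{v:\,z(v)<Y}d(v)\,e^{-\lambda(z(v)-X)_+}.
\end{split}
\end{equation}
The second line comes from integrating \eqref{eq:size} term by term. Let
$T_\cut$ be the anytime tree that always cuts and $T_\br$ the one that always
branches. Let $T_\alt$ cut at even depths and branch at odd depths. We
abbreviate $S_{T_\cut}$ to $S_\cut$, and similarly in the other cases.

\begin{lemma}\label{lem:average}
Every anytime tree $T$ satisfies
\begin{equation}\label{eq:master}
        I_T(X,Y)\ge1+\sum_{j\ge0}e^{-\lambda(C_j-X)_+}\,\Prob\bigl(z(v_j)<Y\bigr).
\end{equation}
Consequently, the following hold.
\begin{enumerate}
\item[(a)] $I_T(X,\infty)\ge I_\cut(X,\infty)\ge S_\cut(X)$.
\item[(b)] If $t\ge1$ is an integer with $C_t\le X\le Y<\infty$ and
$I_T(X,Y)\le t/2$, then $S_T(Y)\ge\frac12e^{\lambda(Y-C_t)}$.
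\end{enumerate}
\end{lemma}

\begin{proof}
A node $v$ at depth $j$ has $k(v)\le j$, so
$(z(v)-X)_+\le b(v)+(C_j-X)_+$. Substituting this and $d(v)\ge1$ into
\eqref{eq:I}, and then using \eqref{eq:path}, gives \eqref{eq:master}.

For $Y=\infty$, the right side of \eqref{eq:master} equals
$I_\cut(X,\infty)$. This is at least $S_\cut(X)$ because $S_\cut$ is
nondecreasing, which proves~(a).

For (b), keep only the terms with $j\le t$ in \eqref{eq:master}. Labels do not
decrease along the path, so $t/2\ge t\,\Prob(z(v_t)<Y)$. With probability at
least $1/2$, the path therefore meets a leaf of $T[Y]$ at depth at most $t$.
Such a leaf $v$ has $b(v)\ge Y-C_t$, so it is visited with probability at most
$e^{-\lambda(Y-C_t)}$. Hence there are at least
$\frac12e^{\lambda(Y-C_t)}$ such leaves.
\end{proof}

Part (b) says that a tree which stays small at intermediate targets cannot
have placed many cuts on a typical path. It must then reach the final target
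by branching.

\section{A series test for cut schedules}\label{sec:general}

Throughout this section the schedule is arbitrary. We first show that one of
two elementary trees is always essentially optimal.

\begin{theorem}\label{thm:series}
Let $T$ be any anytime tree.
\begin{enumerate}
\item If $\sum_ke^{-\lambda C_k}<\infty$, then
$\limsup_{Z\to\infty}S_T(Z)/S_\cut(Z)\ge1$.
\item If $\sum_ke^{-\lambda C_k}=\infty$, then
$\limsup_{Z\to\infty}S_T(Z)/S_\alt(Z)\ge1/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
In the first case,
$I_\cut(X,\infty)\le1+e^{\lambda X}\sum_ke^{-\lambda C_k}$ is finite. If
$S_T(Z)\le\delta S_\cut(Z)$ for some $\delta<1$ and all $Z\ge X$, then
$I_T(X,\infty)\le\delta I_\cut(X,\infty)$. This contradicts
Lemma~\ref{lem:average}(a).

In the second case, put
\[
        D(Y)=\sum_{j\ge0}e^{-\lambda C_j}\,\Prob(W_j+C_j<Y).
\]
This is finite because $W_j\ge j\ell$, and $D(Y)\to\infty$ by monotone
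convergence. Since $z(v_j)\le W_j+C_j$, inequality \eqref{eq:master} gives
$I_T(0,Y)\ge D(Y)$.

In $T_\alt$, the node $v_{2j}$ has $j$ cuts above it, and its label is
distributed as $W_j+C_j$. Consider the sum in \eqref{eq:I} with $X=0$. A node
$v$ of even depth and its child together contribute at most
$3e^{-\lambda z(v)}$, and they contribute nothing unless $z(v)<Y$. Thus
\eqref{eq:path} gives $I_\alt(0,Y)\le1+3D(Y)$.

Suppose that $S_T(Z)\le\delta S_\alt(Z)$ for all $Z\ge Z'$. Then $S_T(Z')$ is
finite and $S_T\le\delta S_\alt+S_T(Z')$ everywhere. Integrating yields
\[
        D(Y)\le I_T(0,Y)\le\delta\bigl(1+3D(Y)\bigr)+S_T(Z').
\]
Letting $Y\to\infty$ shows that $\delta\ge1/3$.
\end{proof}

The series separates schedules that have the same limit $\gamma$. For example,
let $\lambda C_k=\log k+\alpha\log\log k+O(1)$. Inverting this relation gives
$S_\cut(Z)=\Theta(e^{\lambda Z}Z^{-\alpha})$. Every leaf $v$ of $T_\alt[Z]$
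has $k(v)=\Theta(Z)$ and $z(v)=Z+O(1)$, and the probabilities
$e^{-\lambda b(v)}$ of these leaves sum to one. Hence
$S_\alt(Z)=\Theta(e^{\lambda Z}Z^{-1}(\log Z)^{-\alpha})$. Pure cutting wins
by an unbounded factor for $\alpha>1$ and loses by an unbounded factor for
$\alpha\le1$.

On the exponential scale, the classification is simpler. Write
$\rho(T)=\limsup_{Z\to\infty}Z^{-1}\log S_T(Z)$.

\begin{corollary}\label{cor:rate}
For every schedule,
$\min_T\rho(T)=\min\{\rho(T_\br),\rho(T_\cut)\}$. If
$C_k/\log k\to\gamma\in[0,\infty]$, this value is $\min\{\lambda,1/\gamma\}$.
\end{corollary}

\begin{proof}
We have $\rho(T_\br)=\lambda$ by \eqref{eq:known}. If $\rho(T)<a<\lambda$,
then Lemma~\ref{lem:average}(a) gives
\[
        S_\cut(X)\le I_T(X,\infty)\le\frac{\lambda}{\lambda-a}\,e^{aX}
\]
for all large $X$. So $\rho(T)<\lambda$ implies $\rho(T_\cut)\le\rho(T)$. The
last claim follows from $S_\cut(Z)=1+|\{k\ge0:C_k<Z\}|$.
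\end{proof}

The ratio of $\min\{\lambda,1/\gamma\}$ to the rate \eqref{eq:offline} is at
most $2$, with equality exactly when $\gamma\lambda=1$. The next theorem shows
that squaring is the worst case over all schedules, up to a constant factor.

\begin{theorem}\label{thm:square}
Fix $0<\ell\le r$.
\begin{enumerate}
\item Let $U$ be the anytime tree that cuts at $v$ if and only if
$k(v)<e^{\lambda b(v)}$. Then $S_U(Z)\le2K^2S^*(Z)^2$ for every schedule and
every $Z>0$.
\item There are a nonincreasing schedule and a constant $\eps>0$ such that
every anytime tree $T$ has $S_T(Z)>\eps S^*(Z)^2$ for arbitrarily large $Z$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first claim, write $S=S^*(Z)\ge2$ and $y=(\log S)/\lambda$. A
minimizer $k^*$ in \eqref{eq:known} satisfies $k^*\le S$ and
$Z-C_{k^*}\le y$. A branch node $v$ of $U$ with $b(v)\ge y$ has
$k(v)\ge S\ge k^*$, and hence $z(v)\ge Z$. All branch nodes of $U[Z]$
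therefore have $b(v)<y$, so $U[Z]$ has at most $L(y)\le KS$ leaves. Every node
of $U[Z]$ has $b(v)<y+r$, so each path contains at most $\lceil KS\rceil$ cut
nodes. It follows that
\[
        S_U(Z)\le KS(KS+1)+2KS\le2K^2S^2.
\]

For the second claim, let $n_0=2$ and $n_{j+1}=n_j^3$. Set $c_1=c_2=1$, and
set $c_k=n_j^{-2}$ for $n_j<k\le n_{j+1}$. Note that $C_k\to\infty$. Suppose
that $S_T(Z)\le\eps S^*(Z)^2$ for all large $Z$. Take $n=n_j$ large and put
$y=(2\log n)/\lambda$. For $0\le x\le n-1$, using
$n+\lceil n^2(x-y)_+\rceil\le n^3$ root cuts in \eqref{eq:known} gives
\[
        S^*(C_n+x)\le g(x):=n+n^2(x-y)_++2Ke^{\lambda\min\{x,y\}}.
\]
The function $g$ is nondecreasing on $[0,\infty)$. Since $e^{\lambda y}=n^2$,
bounding $g^2$ by three times the sum of the squares of its terms gives
\[
        \lambda\int_0^\infty e^{-\lambda x}g(x)^2\,dx\le Mn^2,
        \qquad M=3(1+2\lambda^{-2}+8K^2).
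\]
Let $t=n+n^2$, $X=C_t=C_n+1$, and $Y=C_n+n-1$. With $\eps=1/(2e^\lambda M)$,
\[
        I_T(X,Y)\le\eps\lambda\int_0^\infty e^{-\lambda x}g(x+1)^2\,dx
        \le\eps e^\lambda Mn^2\le t/2.
\]
Lemma~\ref{lem:average}(b) now yields $S_T(Y)\ge\frac12e^{\lambda(n-2)}$. But
$n^3$ cuts prove $Y$, so $S_T(Y)\le\eps(n^3+1)^2$. These bounds are
incompatible for large $n$.
\end{proof}

\section{The optimal frequency of harmonically-worsening cuts}
\label{sec:harmonic}

Now let $C_k=cH_k$, where $c>0$ and $H_k=\sum_{i=1}^k1/i$, and put
$\theta=c\lambda$. For $\theta>1$, the series in Theorem~\ref{thm:series}
converges and pure cutting is optimal. We assume $0<\theta\le1$ for the rest
of the section and remove the factor $3$ left open by that theorem.

For $m>0$, define a random anytime tree $R_m$ by inserting $\xi_u$ cut nodes
immediately above each node $u$ of $T_\br$. The $\xi_u$ are independent, take
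values in $\{\lfloor m\rfloor,\lceil m\rceil\}$, and have mean $m$. For
integer $m$ the tree is deterministic, and $R_1=T_\alt$. With $\gE$ denoting
Euler's constant, put
\[
        \Lambda(m)=\frac{e^{-\theta\gE}}{\lambda\mu^{1-\theta}}
        \cdot\frac{m+2}{m^\theta},
        \qquad
        \Lambda^*=\inf_{m>0}\Lambda(m).
\]
For $\theta<1$, the unique minimizer is $m=2\theta/(1-\theta)$. For
$\theta=1$, the infimum $e^{-\gE}/\lambda$ is approached as $m\to\infty$.

When $r/\ell$ is rational, even $e^{-\lambda z}L(z)$ oscillates. To cover all
gains at once, we use the normalized logarithmic mean
\[
        \mean{F}=\frac1{\log Z}\int_1^Z
        \frac{F(x)}{e^{\lambda x}x^{-\theta}}\,\frac{dx}{x}.
\]
We compute the size of $R_m$ first and then prove a matching lower bound. The
asymptotics of $L$ used in the lemma are classical; see Fredman and
Knuth~\cite{FK}. We derive the form we need from renewal theory.

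\begin{lemma}\label{lem:Rm}
For each $m>0$, almost surely
$S_{R_m}(Z)=\Theta(e^{\lambda Z}Z^{-\theta})$ and
$\mean{S_{R_m}}\to\Lambda(m)$. If $r/\ell$ is irrational, then almost surely
$S_{R_m}(Z)\sim\Lambda(m)e^{\lambda Z}Z^{-\theta}$.
\end{lemma}

\begin{proof}
Exactly $L(y)-1$ nodes $u$ of $T_\br$ have $b(u)<y$. By \eqref{eq:path},
\[
        h(y):=e^{-\lambda y}(L(y)-1)
        =\sum_{n\ge0}\E\bigl[e^{-\lambda(y-W_n)}\mathbf 1\{W_n<y\}\bigr].
\]
The function $h$ is bounded, and
$\lambda\int_0^Yh(y)\,dy=\sum_n\Prob(W_n<Y)-h(Y)$. The elementary renewal
theorem says that this last sum is asymptotic to $Y/\mu$. So $h$ has Ces\`aro
mean $1/(\lambda\mu)$. If $r/\ell$ is irrational, the steps of $W_n$ are
nonarithmetic, and the key renewal theorem gives
$h(y)\to\mu^{-1}\int_0^\infty e^{-\lambda x}dx=1/(\lambda\mu)$. Both theorems
are in~\cite[Chapter~XI]{Feller}.

Call $u$ together with its $\xi_u$ inserted cuts the \emph{block} of $u$. The
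values of $d$ on this block sum to $\xi_u+2$. Listing the nodes $u$ by
nondecreasing $b(u)$ and applying the strong law of large numbers gives,
almost surely,
\begin{equation}\label{eq:slln}
        \sum_{u:\,b(u)<y}(\xi_u+2)\sim(m+2)L(y).
\end{equation}

Let $\sigma(u)$ be the sum of $\xi$ over the strict ancestors of $u$ in
$T_\br$. Fix a rational $\eps\in(0,1/2)$, and call $u$ \emph{atypical} if
$|\sigma(u)-mb(u)/\mu|>\eps mb(u)/\mu$. Let $A_n$ be the sum of
$e^{-\lambda b(u)}$ over the atypical nodes at depth $n$ of $T_\br$. Along the
random path, $\sigma-mb/\mu$ is a sum of independent, bounded, centered terms,
while $b\ge n\ell$ at depth $n$. Hoeffding's inequality therefore gives
$\E A_n\le2e^{-2\delta n}$ for some $\delta>0$. By Markov's inequality and the
Borel--Cantelli lemma, almost surely $A_n\le e^{-\delta n}$ for all large $n$.

Only blocks with $b(u)<Z$ contribute to $S_{R_m}(Z)$. Among them, the number
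for which $b(u)<(1-\eps)Z$ or $u$ is atypical is at most
\[
        L((1-\eps)Z)+e^{\lambda Z}\sum_{n\ge(1-\eps)Z/r}A_n
        =o(e^{\lambda Z}Z^{-\theta}).
\]
All the others satisfy $(1-\eps)^2mZ/\mu\le\sigma(u)\le(1+\eps)mZ/\mu$. Their
labels thus differ by $O(\eps)+o(1)$ from $b(u)+Z-y(Z)$, where
\[
        y(Z)=Z-c\log(mZ/\mu)-c\gE.
\]
Since $\eps$ is arbitrary, \eqref{eq:slln} shows that almost surely, for every
$\eta>0$,
\[
        (m+2-o(1))\,L(y(Z)-\eta)\le S_{R_m}(Z)\le(m+2+o(1))\,L(y(Z)+\eta).
\]
Moreover,
$(m+2)e^{\lambda y(Z)}/(\lambda\mu)=\Lambda(m)e^{\lambda Z}Z^{-\theta}$. The
order of growth now follows from \eqref{eq:known}. The irrational case follows
from $h(y)\to1/(\lambda\mu)$ on letting $\eta\downarrow0$.

For the logarithmic mean, the substitution $y=y(x)\pm\eta$ has
$dy/y=(1+o(1))\,dx/x$. Integration by parts turns the Ces\`aro limit of $h$
into $\int_1^Yh(y)\,dy/y\sim(\log Y)/(\lambda\mu)$. All limit points of
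$\mean{S_{R_m}}$ therefore lie between $e^{-\lambda\eta}\Lambda(m)$ and
$e^{\lambda\eta}\Lambda(m)$, and we again let $\eta\downarrow0$.
\end{proof}

No placement of cuts, however uneven, improves on the best constant frequency.
Let $N_T(Z)$ be the number of cut nodes of $T[Z]$.

\begin{theorem}\label{thm:harmonic}
Let $C_k=cH_k$ with $0<\theta=c\lambda\le1$. Every anytime tree $T$ satisfies
\[
        \limsup_{Z\to\infty}\frac{S_T(Z)}{e^{\lambda Z}Z^{-\theta}}
        \ \ge\ \liminf_{Z\to\infty}\mean{S_T}\ \ge\ \Lambda^*.
\]
For $\theta<1$, the tree $R_{2\theta/(1-\theta)}$ almost surely attains
equality in the second inequality, and in both if $r/\ell$ is irrational. For
$\theta=1$, the trees $R_m$ approach equality in the same sense as
$m\to\infty$. Moreover, $\mean{S_T}\to\Lambda^*$ implies
$\mean{N_T}/\mean{S_T}\to\theta$.
\end{theorem}

\begin{proof}
The first inequality holds because $\mean{\cdot}$ is an average, and the
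statements about $R_m$ follow from Lemma~\ref{lem:Rm}. For the rest, we give
cut nodes an arbitrary price $s>0$. Let $d_s(v)$ be $s$ at cut nodes and $2$
at branch nodes, and let
\[
        F_s(Z)=\sum_{v:\,z(v)<Z}d_s(v)=S_T(Z)-1+(s-1)N_T(Z).
\]
These sums are finite because $C_k\to\infty$. We claim that
\begin{equation}\label{eq:priced}
        \liminf_{Z\to\infty}\mean{F_s}\ge s^\theta\Lambda^*.
\end{equation}
Write $z_t=z(v_t)$, $k_t=k(v_t)$, and $n_t=t-k_t$. The price of the first $t$
nodes on the path is $p_t=sk_t+2n_t=\Theta(t)$. Integrating term by term and
using \eqref{eq:path} gives $\mean{F_s}=\E G_Z/\log Z$, where
\[
        G_Z=\sum_{t:\,z_t<Z}(p_{t+1}-p_t)\,e^{\lambda b(v_t)}
        \int_{\max\{1,z_t\}}^Zx^{\theta-1}e^{-\lambda x}\,dx.
\]
By Fatou's lemma, it suffices to show that
$\liminf G_Z/\log Z\ge s^\theta\Lambda^*$ almost surely.

The process $b(v_t)-\mu n_t$ is a martingale with bounded increments, so it is
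$o(t)$ almost surely. Fix a path with this property. Then $z_t\to\infty$, and
\[
        z_t=\mu n_t+o(t),\qquad e^{H_{k_t}}=e^{\gE}k_t+O(1).
\]
The inequality $\Lambda(sk/n)\ge\Lambda^*$ can be rewritten as
\[
        \lambda s^\theta\Lambda^*\,(e^{\gE}k)^\theta(\mu n)^{1-\theta}
        \le sk+2n,
\]
and by continuity it holds for all $k,n\ge0$. The function
$(x,y)\mapsto x^\theta y^{1-\theta}$ is homogeneous of degree one and
uniformly continuous on bounded subsets of the nonnegative quadrant. Errors of
size $o(t)$ in arguments of size $O(t)$ therefore change it by $o(t)$. Hence
\begin{equation}\label{eq:amgm}
        \lambda s^\theta\Lambda^*\,e^{\theta H_{k_t}}z_t^{1-\theta}
        \le(1+o(1))\,p_t.
\end{equation}
For $t\le Z/(2\max\{r,c\})$ we have $2z_t\le Z$. Also,
$\int_z^{2z}x^{\theta-1}e^{-\lambda x}dx\sim z^{\theta-1}e^{-\lambda z}/\lambda$
as $z\to\infty$, and $\lambda(z_t-b(v_t))=\theta H_{k_t}$. By
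\eqref{eq:amgm}, for these $t$ the $t$th term of $G_Z$ is at least
\[
        (1-o(1))\,s^\theta\Lambda^*\,\frac{p_{t+1}-p_t}{p_t}
        \ge(1-o(1))\,s^\theta\Lambda^*\log\frac{p_{t+1}}{p_t},
\]
where $o(1)$ refers to $t\to\infty$ and does not depend on $Z$. The logarithms
telescope to $\log Z+O(1)$, which proves \eqref{eq:priced}.

Taking $s=1$ gives the lower bound in the theorem. If
$\mean{S_T}\to\Lambda^*$, then \eqref{eq:priced} becomes
\[
        \liminf_{Z\to\infty}\,(s-1)\mean{N_T}\ge(s^\theta-1)\Lambda^*.
\]
Dividing by $s-1$ and letting $s\to1$ from each side gives
$\mean{N_T}\to\theta\Lambda^*$.
\end{proof}

For $\theta=1$ and irrational $r/\ell$, Lemma~\ref{lem:Rm} gives
$S_{R_m}(Z)/S_\alt(Z)\to(m+2)/(3m)$. The constant $1/3$ in
Theorem~\ref{thm:series} therefore cannot be increased.

\section{A logarithmic threshold for restarts}\label{sec:restarts}

A solver that regrets its number of root cuts can discard its tree and begin
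again. Restarting with geometrically growing budgets is the standard way to
make an algorithm interruptible at a constant-factor loss~\cite{RZ}. When the
size is exponential in $Z$, that method uses order $Z$ restarts. We determine
what can be achieved with far fewer.

A \emph{restart policy} consists of anytime trees $T_0,T_1,\ldots$ and
thresholds $0=Z_0<Z_1<\cdots$, which either tend to infinity or end with the
value $\infty$. Run $i$ grows $T_i$ until it proves $Z_{i+1}$. Requiring
increasing thresholds loses nothing, since a run that does not improve the
best bound can be omitted. For $Z_i<Z\le Z_{i+1}$, the number of restarts and
the total work are
\[
        \nu(Z)=i,\qquad V(Z)=\sum_{j<i}S_{T_j}(Z_{j+1})+S_{T_i}(Z).
\]

\begin{theorem}\label{thm:restarts}
Assume that $C_k/\log k\to\gamma\in(0,\infty)$, and let $\kappa\in[0,\infty]$.
Among restart policies with $\limsup_{Z\to\infty}\nu(Z)/\log Z\le\kappa$, the
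minimum of $\limsup_{Z\to\infty}Z^{-1}\log V(Z)$ is
\[
        a(\kappa)=\min\left\{\frac1\gamma,\
        \frac{\lambda}{1+\gamma\lambda e^{-1/\kappa}}\right\},
\]
where $e^{-1/\kappa}$ is read as $0$ for $\kappa=0$ and as $1$ for
$\kappa=\infty$.
\end{theorem}

\begin{proof}
The rates $1/\gamma$ and $\lambda$ need no restarts. For the upper bound it
remains to attain the second expression when $\kappa>0$. Put $q=e^{1/\kappa}$
and $a=\lambda/(1+\gamma\lambda/q)$. For $i\ge1$, take $Z_i=q^i$ if
$\kappa<\infty$ and $Z_i=i$ if $\kappa=\infty$. In both cases
$Z_{i+1}/Z_i\to q$, and the restriction on $\nu$ holds. Let $T_i$ make
$k_i=\lceil e^{aZ_i}\rceil$ root cuts and then branch forever. For
$Z_i<Z\le Z_{i+1}$,
\[
        C_{k_i}=(\gamma a+o(1))Z_i\ge(\gamma a/q-o(1))Z.
\]
Since $\lambda(1-\gamma a/q)=a$, the bounds \eqref{eq:known} give
\[
        S_{T_i}(Z)\le k_i+2Ke^{\lambda(Z-C_{k_i})_+}\le e^{(a+o(1))Z}.
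\]
There are $O(Z)$ earlier runs, so $V(Z)\le e^{(a+o(1))Z}$ as well.

For the lower bound, suppose that an admissible policy has $V(Z)\le e^{aZ}$
for all large $Z$, where $0<a<\min\{\lambda,1/\gamma\}$. It is enough to show
that $a\ge\lambda/(1+\gamma\lambda e^{-1/\kappa})$. By
Corollary~\ref{cor:rate}, the policy has infinitely many runs. Fix
$a'\in(a,1/\gamma)$. For large $i$, put $X=Z_i$, $Y=Z_{i+1}$, and
$t=\lceil e^{a'X}\rceil$. Then $C_t=(\gamma a'+o(1))X\le X$. Since
$S_{T_i}\le V$ on $(X,Y]$,
\[
        I_{T_i}(X,Y)\le\frac{\lambda}{\lambda-a}\,e^{aX}\le t/2.
\]
Lemma~\ref{lem:average}(b) gives $aY\ge\lambda(Y-C_t)-\log2$. Letting
$i\to\infty$ and then $a'\downarrow a$, we obtain
\[
        1\le\limsup_{i\to\infty}\frac{Z_{i+1}}{Z_i}
        \le Q:=\frac{\gamma\lambda a}{\lambda-a}.
\]
Thus $\log Z\le(\log Q+o(1))\,i$ for $Z_i<Z\le Z_{i+1}$, and so
\begin{equation}\label{eq:restarts}
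        \liminf_{Z\to\infty}\frac{\nu(Z)}{\log Z}\ge\frac1{\log Q},
\end{equation}
where the right side is $\infty$ if $Q=1$. Hence $\kappa>0$ and
$e^{1/\kappa}\le Q$, which rearranges to the required inequality.
\end{proof}

The lower bound uses only $S_{T_i}\le V$. It therefore also holds if root cuts
are kept across restarts and paid for only once. We record three consequences.

\begin{corollary}\label{cor:restarts}
Assume that $C_k/\log k\to\gamma\in(0,\infty)$.
\begin{enumerate}
\item Every policy that attains the known-target rate \eqref{eq:offline} has
$\nu(Z)/\log Z\to\infty$.
\item If $\gamma\lambda\le1$, then $a(\kappa)<a(0)$ for all $\kappa>0$. If
$\gamma\lambda>1$, then $a(\kappa)<a(0)$ if and only if
$\kappa>1/\log\frac{\gamma\lambda}{\gamma\lambda-1}$.
\item For finite $\kappa$, the maximum of $a(\kappa)/a(\infty)$ over $\gamma$
is $2-e^{-1/\kappa}$.
\end{enumerate}
\end{corollary}

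\begin{proof}
As $a$ decreases to $\lambda/(1+\gamma\lambda)$, the number $Q$ in
\eqref{eq:restarts} decreases to $1$. This gives the first claim. For the
others, put $x=\gamma\lambda$ and note that
\[
        \frac{a(\kappa)}{a(\infty)}=\frac{1+x}{\max\{x,\ 1+xe^{-1/\kappa}\}}.
\]
The denominator exceeds its value at $\kappa=0$ exactly when
$1+xe^{-1/\kappa}>\max\{x,1\}$, which is the second claim. As a function of
$x$, the ratio increases up to $x=1/(1-e^{-1/\kappa})$ and decreases
afterwards. Its value at that point is $2-e^{-1/\kappa}$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

Withholding the target reverses two conclusions of the abstract model. With a
known target, root cuts suffice, and combining them with branching can save an
exponential factor over both pure methods. With an unknown target, that saving
disappears, and weak harmonic cuts are best spread through the tree at a
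constant frequency. The loss is at worst quadratic. When $C_k\sim\gamma\log k$
with $0<\gamma<\infty$, recovering the full rate takes more than
logarithmically many restarts.

These conclusions rely on two features of the model. A cut helps only its own
subtree, and the search learns nothing about $Z$ before it stops. It would be
interesting to see how they change when some local cuts can be shared through
a pool, or when incumbents supply improving estimates of $Z$. We have also
left open the sharp pointwise constant in Theorem~\ref{thm:harmonic} for
rational $r/\ell$, and the optimal cut frequency under the node times
of~\cite{KLS,HK}.

\end{document}
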